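# Termination of Robust Dual Dynamic Programming Is Undecidable under Cost Uncertainty

Claude

*Autonomous unpublished manuscript*

The robust dual dynamic programming (RDDP) scheme of Georghiou, Tsoukalas and Wiesemann terminates on multi-stage robust linear programs with stage-wise polyhedral uncertainty in the technology matrices and right-hand sides. We show that this guarantee does not extend to uncertain costs, even when all cost to-go functions are piecewise affine. From any Turing machine we construct a three-stage instance with at most seven variables per stage, deterministic constraints and a polytope of cost vectors. Run in exact arithmetic from large finite initial bounds, RDDP terminates on this instance if and only if the machine halts, regardless of how ties are broken. Termination is therefore undecidable, and the length of the terminating runs has no computable bound. On instances with a fixed number of variables and constraints, even a constant accuracy can require exponentially many iterations in the encoding length. Finally, if costs and constraints are driven by separate polytopes and the subproblems return suitable extreme points, then one change to the cut rule restores termination, with an iteration bound that is independent of the numerical data.

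*Key words*: robust optimization, dual dynamic programming, finite convergence, undecidability

## 1. Introduction

This paper concerns multi-stage robust linear programs in the nested form

$$
\min_{x_1\in P_1}\ q_1^\top x_1+\mathcal Q_2(x_1),\qquad 
\mathcal Q_t(x_{t-1})=\max_{\xi_t\in\Xi_t}\ \min_{x_t\in P_t(x_{t-1},\xi_t)}\ q_t(\xi_t)^\top x_t+\mathcal Q_{t+1}(x_t), \tag{1}
$$

where $t=2,\dots,T$ and $\mathcal Q_{T+1}=0$. The sets $P_1$ and $\Xi_t$ are polytopes,

$$
P_t(x_{t-1},\xi_t)=\{x_t:\ T_t(\xi_t)x_{t-1}+W_tx_t\ge h_t(\xi_t)\},
$$

and $q_t$, $T_t$ and $h_t$ are affine. We call $\mathcal Q_t$ the worst-case cost to-go function of stage $t$.

Georghiou, Tsoukalas and Wiesemann (2019), henceforth GTW, solve (1) by *robust dual dynamic programming* (RDDP). The scheme bounds each $\mathcal Q_t$ from below by cuts and from above by a convex envelope of visited points. The lower bounds select the decisions. The upper bounds select the parameter realizations, including those at which the cuts are computed.

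GTW prove that RDDP terminates when the costs $q_t$ are deterministic. For uncertain costs and recourse matrices they prove asymptotic convergence under regularity conditions. They explain the weaker conclusion through an instance with uncertain recourse, a cubic cost to-go function and an irrational minimizer. This obstacle is absent when only the costs are uncertain, since every $\mathcal Q_t$ is then piecewise affine. Polyhedrality is what makes nested Benders' decomposition (Birge 1985) and stochastic dual dynamic programming (Pereira and Pinto 1991, Philpott and Guan 2008) converge finitely, and one may expect the same of RDDP. We show that RDDP can instead carry out arbitrary computations on such instances.

Later work on dual dynamic programming has bounded the number of iterations needed for an accuracy $\epsilon$ in terms of the horizon, the state dimension and the Lipschitz constants (Lan 2022, Leclère 2026). Closest to our setting, Zhang and Sun (2020) prove upper and lower bounds of this kind for distributionally robust problems. Their lower bound uses deterministic instances that depend on $\epsilon$, together with adversarial subproblem oracles. These results do not address exact termination under cost uncertainty.

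A second line of work asks what an optimization algorithm can compute while it runs. The simplex method implicitly solves NP-hard problems (Disser and Skutella 2013) and PSPACE-complete problems (Adler et al. 2014, Fearnley and Savani 2015). These constructions need growing dimension, and they stay within decidable problems because a linear program has finitely many bases. Non-computability is known for linear programs whose coefficients are computable reals (Lee et al. 2023). Our instances have rational data and fixed dimension, and their optimal solutions are known in advance. To our knowledge, neither undecidability nor non-termination has previously been shown for RDDP on instances with piecewise affine cost to-go functions.

We make three contributions. All refer to exact arithmetic and to the version of RDDP that GTW propose for uncertain costs, with the conventions of Section 2.2.

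1. We give a three-stage instance with deterministic constraints and a triangle of cost vectors on which RDDP never terminates. With $\mathcal O(k)$-bit data of the same dimensions, RDDP needs more than $2^{k-1}$ iterations to come within $1/2$ of the optimal value (Theorem 1).
2. We show that RDDP simulates any Turing machine on three-stage instances with at most seven variables per stage and six uncertain cost coefficients, under every tie-breaking rule (Theorem 2). Termination is thus undecidable. It is also EXPTIME-hard to tell whether a given number of iterations, written in binary, leads to termination or leaves a constant error.
3. We trace these effects to the cut rule. If the cuts are computed at the worst case of the *lower* bound, then the scheme terminates whenever costs and constraints depend on separate polytopes and the subproblems return suitable extreme points (Theorem 3). Under these conditions the original scheme terminates for $T=2$, so three stages are the minimum for our negative results.

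Section 2 states the assumptions and the algorithm. Section 3 shows how an uncertainty set can prescribe the iterates of RDDP, and Section 4 uses this to simulate Turing machines. Section 5 compares the two cut rules, and Section 6 concludes.

**Notation.** We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a unit vector and $\operatorname{ext}$ for the set of extreme points. Vectors in $\mathbb R^{n+1}$ are indexed by $0,\dots,n$, and $\Delta$ is the probability simplex in this space. For an integer $j$, we let $[j]$ be the element of $\{1,\dots,n\}$ that is congruent to $j$ modulo $n$.

## 2. Problem Formulation

### 2.1. Assumptions

We work under the following assumptions.

**(A1) Boundedness.** All feasible stage-$t$ decisions lie in a polytope $\mathcal X_t$.

**(A2) Relatively Complete Recourse.** The set $P_1$ is nonempty, and $\mathcal Q_{t+1}$ is finite on $\mathcal X_t$.

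**(A3) Separate Uncertainty.** Each $\Xi_t=\Xi_t^{\rm q}\times\Xi_t^{\rm c}$ is a product of polytopes. The costs $q_t$ depend only on the first factor, while $T_t$ and $h_t$ depend only on the second.

The termination theorem of GTW covers the case where every $\Xi^{\rm q}_t$ is a singleton. In our negative results, every $\Xi_t^{\rm c}$ is a singleton.

For any convex polyhedral function $\varphi$, we have

$$
\max_{\xi\in\Xi_t}\ \min_{x_t\in P_t(x,\xi)}\Big\{q_t(\xi)^\top x_t+\varphi(x_t)\Big\}
=\max_{\xi^{\rm c}\in\operatorname{ext}\Xi_t^{\rm c}}\ \min_{x_t\in P_t(x,\xi^{\rm c})}\Big\{\max_{\xi^{\rm q}\in\operatorname{ext}\Xi_t^{\rm q}}q_t(\xi^{\rm q})^\top x_t+\varphi(x_t)\Big\}. \tag{2}
$$

Indeed, the minimax theorem moves the maximization over $\xi^{\rm q}$ inside, and the resulting minimum is convex in $\xi^{\rm c}$. The right-hand side of (2) is convex and polyhedral in $x$. By backward induction, so is every $\mathcal Q_t$.

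### 2.2. The RDDP Scheme

The scheme maintains bounds $\underline{\mathcal Q}_t$ and $\overline{\mathcal Q}_t$ on $\mathcal Q_t$. It solves the lower and upper bound problems

$$
\begin{aligned}
\underline Q_t(x;\xi)&=\min\{q_t(\xi)^\top x_t+\underline{\mathcal Q}_{t+1}(x_t):\ x_t\in P_t(x,\xi)\},\\
\overline Q_t(x)&=\max_{\xi\in\Xi_t}\ \min\{q_t(\xi)^\top x_t+\overline{\mathcal Q}_{t+1}(x_t):\ x_t\in P_t(x,\xi)\}.
\end{aligned}
$$

A *cut at* $(x,\xi)$ is an affine minorant of $\underline Q_t(\cdot\,;\xi)$ that is tight at $x$. It is *accepted* if it exceeds $\underline{\mathcal Q}_t$ at $x$. In that case $\underline{\mathcal Q}_t$ is replaced by its maximum with the cut.

1. **Initialization.** For $t=2,\dots,T$, set $\underline{\mathcal Q}_t=-M$, and let $\overline{\mathcal Q}_t$ be $M$ on $\mathcal X_{t-1}$ and $+\infty$ elsewhere. Both bounds are zero for $t=T+1$.
2. **Stage-1 Problem.** Let $x_1$ minimize $q_1^\top x_1+\underline{\mathcal Q}_2(x_1)$ over $P_1$. Terminate if $\underline{\mathcal Q}_2(x_1)=\overline{\mathcal Q}_2(x_1)$.
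3. **Forward Pass.** For $t=2,\dots,T-1$, take a maximizer $\xi_t^{\rm fw}$ of $\overline Q_t(x_{t-1})$ and a minimizer $x_t$ of $\underline Q_t(x_{t-1};\xi_t^{\rm fw})$. Compute a cut at $(x_{t-1},\xi_t^{\rm fw})$.
4. **Backward Pass.** For $t=T,\dots,2$, take a maximizer $\xi_t^{\rm bw}$ of $\overline Q_t(x_{t-1})$. Replace $\overline{\mathcal Q}_t$ by its largest convex minorant whose value at $x_{t-1}$ is at most $\overline Q_t(x_{t-1})$. Compute a cut at $(x_{t-1},\xi_t^{\rm bw})$. After $t=2$, return to Step 2.

The finite initial bounds and the forward cuts are the two modifications that GTW (§EC.3) prescribe for uncertain costs. They model such costs by an epigraph variable. We treat it as a control variable in the sense of their Remark 4, so that $q_t(\xi)$ enters the subproblems directly.

The constant $M$ is any sufficiently large number. In particular, $M\ge|\mathcal Q_t|$ on $\mathcal X_{t-1}$. Then $\underline{\mathcal Q}_t\le\mathcal Q_t\le\overline{\mathcal Q}_t$ holds at all feasible decisions throughout the run, and $x_1$ is optimal upon termination (GTW, Proposition 2, Corollary 1 and §EC.3).

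An *iteration* is one execution of Steps 2–4. Its *candidate* is $x_1$, and its *lower bound* is the optimal value in Step 2. A *run* may resolve all ties arbitrarily.

## 3. Prescribing the Iterates of RDDP

Our construction rests on a feedback loop between the two bounds. A point stored in the upper bound records the candidate that was current when the point was visited. The maximizer of the upper bound problem reacts to these outdated records, and the cut computed there is too low by an amount that depends on them. This error determines the next candidate, which is then recorded in turn.

### 3.1. A Family of Three-Stage Instances

Let $n\ge2$ and $R\ge10$. We call $\Xi\subset\mathbb R^{n+1}$ *admissible* if it is the convex hull of the origin and finitely many *generators* $\xi\in[-4,4]^{n+1}$ with $\xi_0\le-1$. Since $-0.9+0.1\cdot4<0$, an admissible set satisfies

$$
\xi^\top y<0\qquad\text{for all }\xi\in\Xi\setminus\{0\}\text{ and all }y\in\Delta\text{ with }y_0\ge0.9. \tag{3}
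$$

We define an instance $\mathcal I(\Xi,R)$ in terms of four affine functions of $x_1=(a,z_1,z_2)$:

$$
v=(R-1)a+2Rz_1,\qquad f_1=4z_1-5z_2-2,\qquad f_2=-a+z_1+4Rz_2,\qquad f_3=a.
$$

- Stage 1 selects $x_1\in P_1=\{x_1\ge0:\ a+z_1+z_2\le1\}$ at the cost $-v(x_1)$.
- Stage 2 observes $\xi\in\Xi$ and selects $x_2=(y,u)\in\mathbb R^{n+1}\times\mathbb R$ at the cost $u+\xi^\top y$, subject to

$$
\begin{gathered}
\mathbf e^\top y=1,\qquad y_0\ge0.9z_2,\qquad y_n\ge0.9z_1,\qquad y_i\ge0\quad(0<i<n),\\
v(x_1)+f_j(x_1)\le u\le5R\quad(j=1,2,3).
\end{gathered}
$$

- Stage 3 sets $x_3=x_2$ at no cost.

Thus $\mathcal Q_3=0$, and all components of $x_2$ are state variables. We require that $M\ge18$ and that $M$ bounds the variation of $u+\xi^\top y$ over $\mathcal X_2$ for each $\xi\in\Xi$. For $\mathcal X_1=P_1$ and $\mathcal X_2=\Delta\times[0,5R]$, every $M\ge6R$ meets all requirements.

Let $\mu(\xi)=\min_i\xi_i$, which lies in $[-4,0]$ for $\xi\in\Xi$. Since $v+f_j\le4R$ on $P_1$, the optimal second-stage cost on a neighborhood of $P_1$ is

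$$
v+\max_jf_j+\omega_\xi,\qquad\text{where}\quad\omega_\xi=\mu(\xi)+0.9z_1\big(\xi_n-\mu(\xi)\big)+0.9z_2\big(\xi_0-\mu(\xi)\big). \tag{4}
$$

Hence (A1)–(A3) hold. Taking $\xi=0$ shows that the total worst-case cost of $x_1$ is at least $\max_jf_j$. Already $\max\{f_2,f_3\}$ is positive on $P_1\setminus\{0\}$. On the edge $E=\{(a,0,0):0\le a\le1\}$, the total worst-case cost equals $a$. The optimal value is therefore zero, and it is attained by $x_1=0$ together with the static decision $(y,u)=(\mathbf e_0,0)$.

### 3.2. Scripts

The following definition collects the properties of $\Xi$ that determine a run.

**Definition 1 (Script).** A *script* of length $L\in\{1,2,\dots\}\cup\{\infty\}$ for $(\Xi,R)$ consists of positive numbers $1=a_1>a_2>\cdots$ and vectors $\xi^0,\xi^1,\ldots\in\Xi$, both indexed up to $L$, with the following properties.

**(S1)** For every $y\in\Delta$ with $y_n\ge0.9$, the vector $\xi^0$ is the only maximizer of $\xi^\top y$ over $\Xi$. For $\ell\ge1$, the vector $\xi^\ell$ is the only maximizer over $\Xi$ of
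$$\Phi_\ell(\xi)=\min_{1\le j\le\ell}\ \{Ra_j+\xi_{[j]}\}.$$

**(S2)** For $0\le\ell<L$, we have $\mu(\xi^\ell)=-2a_{\ell+1}$, and only component $[\ell+1]$ attains this minimum.

**(S3)** If $L<\infty$, then $\mu(\xi^L)\le-2a_L$, and only component $0$ attains this minimum.

**Proposition 1 (Scripted Runs).** *Let $\Xi$ be admissible, and let $(\Xi,R)$ have a script of length $L$. Every run of RDDP on $\mathcal I(\Xi,R)$ has the following properties.*

*(i) It performs at least $L+2$ iterations. In the first two, the lower bound is below $-1$ and the candidate has a worst-case cost above $1$.*

*(ii) In iteration $\ell+2$, where $1\le\ell\le L$, the candidate is $(a_\ell,0,0)$ and the lower bound is $-a_\ell$.*

*(iii) If $L<\infty$, it terminates after at most $L+3+2^{n+1}$ iterations.*

*Proof.* Let $m=\underline{\mathcal Q}_2-v$ be the objective function in Step 2. We likewise subtract $v$ from all stage-2 cuts. Since the optimal value is zero, the run cannot terminate while $\min m<0$.

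From the first stage-3 update onwards, we have $\underline{\mathcal Q}_3=0$. By (4), the cut at $(x_1,\xi)$ is then uniquely determined as $f_j+\omega_\xi$ whenever $f_j$ is the only largest of $f_1,f_2,f_3$ at $x_1$. On $P_1$ we have $\mu(\xi)\le\omega_\xi\le4$, and on $E$ we have $\omega_\xi=\mu(\xi)$.

Call the second-stage decisions found so far *stored points*. The bound $\overline{\mathcal Q}_3$ is the largest convex function that is at most $M$ on $\mathcal X_2$ and at most $0$ at the stored points. If all stored points are feasible for the current candidate, then the upper bound problem of stage 2 maximizes

$$
c(\xi)=\min\{u+\xi^\top y:\ (y,u)\text{ stored}\}. \tag{5}
$$

Indeed, the inner minimum is at most $c(\xi)$ because the stored points are feasible. It is at least $c(\xi)$ because the affine function $c(\xi)-u-\xi^\top y$ is at most $0$ at the stored points and at most $M$ on $\mathcal X_2$, and thus minorizes $\overline{\mathcal Q}_3$. As $|\xi^\top y|\le4$, a stored point can be dropped from (5) if its $u$-component exceeds that of another by more than $8$.

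*Iteration 1.* The only minimizer of $-M-v$ is $(0,1,0)$, where $(f_1,f_2,f_3)=(2,1,0)$. The forward pass stores a point with $y_n\ge0.9$ and $u=2R+2$, and its cut is at most $6-M$ on $P_1$. The backward cut has the form $g=f_1+\omega_\xi$ and is at least $-11$ on $P_1$. Hence $m=g$ on $P_1$ after this iteration. The coefficient of $a$ in $g$ is zero, that of $z_1$ is positive, and that of $z_2$ is at most $-5+0.9\cdot4<0$.

*Iteration 2.* The candidate is therefore $(0,0,1)$, where $(f_1,f_2,f_3)=(-7,4R,0)$ and $g\le-3$. The forward pass stores a point with $y_0\ge0.9$ and $u=4R$. In the backward pass, $\xi=0$ attains the value $4R$ in the upper bound problem. By (3), the new point keeps the value of every other $\xi$ below $4R$. Thus $\xi^{\rm bw}_2=0$, and the backward cut is $f_2$.

The forward cut $f_2+\omega_\xi$ either equals $f_2$ or, again by (3), is smaller at the candidate. In both cases $f_2$ becomes a piece of $m$. On $E$, all other pieces are at most $-a$.

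*Iterations $3,\dots,L+2$.* We show by induction that two statements hold at the start of iteration $\ell+2$. First, the stored points are the two above and $(\mathbf e_{[j]},Ra_j)$ for $j<\ell$. Second,

$$
m\ge\max\{f_2,\ a-2a_\ell\}\ \text{ on }P_1,\qquad\text{with equality on }E. \tag{6}
$$

Both hold for $\ell=1$, since $f_2\ge-a\ge a-2$ on $P_1$. The average of the two functions in (6) is $-a_\ell+(z_1+4Rz_2)/2$. Hence $(a_\ell,0,0)$ is the only minimizer of $m$, with value $-a_\ell$. All stored points are feasible for this candidate, so (5) applies.

In the forward pass, (5) reduces to the term of the first stored point if $\ell=1$, and to $\Phi_{\ell-1}$ if $\ell\ge2$. By (S1), we obtain $\xi_2^{\rm fw}=\xi^{\ell-1}$. By (S2), the point $(\mathbf e_{[\ell]},Ra_\ell)$ is stored. The forward cut has the value $-a_\ell$ at the candidate and is not accepted.

In the backward pass, (5) equals $\Phi_\ell$, so $\xi_2^{\rm bw}=\xi^\ell$. If $\ell<L$, the cut is at least $a-2a_{\ell+1}$ on $P_1$, with equality on $E$. It is accepted because $a_{\ell+1}<a_\ell$. This completes the induction and proves (i) and (ii).

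*Final iterations.* Let $L<\infty$. By (S3), the backward cut of iteration $L+2$ is not accepted. Iteration $L+3$ thus has the same candidate, selects $\xi_2^{\rm fw}=\xi^L$ and stores $(\mathbf e_0,Ra_L)$. Now $c(0)=Ra_L$, whereas $c(\xi)\le Ra_L+\xi_0<Ra_L$ for $\xi\ne0$. The backward cut is therefore $f_3$. From then on $m\ge\max\{f_2,f_3\}$ and $m(0)=0$, so all later candidates are $0$.

Each later iteration stores a point $(y,0)$, where $y$ is supported on the smallest components of $\xi_2^{\rm fw}$. Unless the run terminates earlier, some $y$ among the first $2^{n+1}$ of these has the same support as an earlier one, say $y'$. In that iteration,
$$\overline Q_2(0)\le(\xi_2^{\rm fw})^\top y'=\mu(\xi_2^{\rm fw})\le0.$$
The backward pass yields $\overline{\mathcal Q}_2(0)=0$, and the next termination test succeeds. □

**Remark 1 (Variants).** Proposition 1 also holds without forward cuts, and it holds if the upper bounds are initialized at $+\infty$. Neither change affects the proof. The finite initial *lower* bound does matter, since it determines the first candidate.

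### 3.3. A Small Instance without Termination

**Theorem 1 (Non-Termination).** *Let $\rho\in[0.9,1)$, $n=2$, $R=3\rho^2/(1-\rho)$ and*

$$
\Xi=\operatorname{conv}\big\{0,\ (-\tfrac32,-2,1),\ \rho\,(-\tfrac32,1,-2)\big\}.
$$

*No run of RDDP on $\mathcal I(\Xi,R)$ terminates. For every $\ell\ge1$, the candidate of iteration $\ell+2$ has the worst-case cost $\rho^{\ell-1}$, and the lower bound is $-\rho^{\ell-1}$. For $\rho=1-2^{-k}$ with $k\ge4$, both stay at least $1/2$ away from the optimal value during the first $2^{k-1}$ iterations.*

*Proof.* The set $\Xi$ is admissible, and $R\ge10$. Let $a_\ell=\rho^{\ell-1}$, and let $\xi^\ell$ have the entries $-\frac32\rho^\ell$, $\rho^\ell$ and $-2\rho^\ell$ in the positions $0$, $[\ell]$ and $[\ell+1]$. Then $\xi^0$ and $\xi^1$ are the generators, every $\xi^\ell$ lies in $\Xi$, and (S2) holds.

If $y\in\Delta$ and $y_2\ge0.9$, then $y^\top\xi^0>0>y^\top\xi^1$. Moreover, $\Phi_1(\xi)=R+\xi_1$ is maximized only at $\xi^1$. For $\ell\ge2$,

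$$
\Phi_\ell(\xi)=\min\{Ra_{\ell-1}+\xi_{[\ell+1]},\ Ra_\ell+\xi_{[\ell]}\}\le\tfrac R3(a_{\ell-1}+2a_\ell)+\tfrac13\big(\xi_{[\ell+1]}+2\xi_{[\ell]}\big).
$$

The last term vanishes on the multiples of $\xi^\ell$ and is negative on the rest of $\Xi$. At $\xi=\alpha\xi^\ell$, the two terms of the minimum agree precisely when $R\rho^{\ell-2}(1-\rho)=3\alpha\rho^\ell$, that is, when $\alpha=1$. This proves (S1), and Proposition 1 applies with $L=\infty$. The last claim follows from $\rho^j\ge1-j2^{-k}$. □

## 4. Simulation of Turing Machines

We now perturb a geometric sequence so that it carries a computation. Section 4.1 writes the computation as a piecewise affine recurrence of order four. Section 4.2 builds an uncertainty set whose script follows this recurrence, and Section 4.3 states the consequences. Throughout this section, $n=5$.

### 4.1. Encoding a Computation

A *two-stack machine* has the states $3,\dots,N$, where $N\ge4$, and two stacks. Each stack is an infinite bit sequence with finitely many ones. Every state specifies for each stack one of the operations *push 0*, *push 1*, *pop* and *keep*. In one step, the current state and the two top bits determine the next state, whose operations are then applied. The machine starts in state $3$ with given stacks. It *halts after $s$ steps* if it first enters state $N$ in step $s$. For convenience, its transitions are also defined in state $N$.

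By keeping the two halves of the tape on the stacks, such a machine simulates any Turing machine with constant slowdown.

We encode stacks as numbers, following Moore (1990) and Koiran et al. (1994). For a parameter $\varepsilon\in(0,1/4]$ fixed below, the stack $A=(b_0,b_1,\dots)$ with top bit $b_0$ has the code

$$
\langle A\rangle=\sum_{j\ge0}b_j\varepsilon^j\in[b_0,\,b_0+2\varepsilon].
$$

Pushing $b$ maps a code $c$ to $b+\varepsilon c$, and popping maps it to $(c-b_0)/\varepsilon$. If the machine has the state $p_s$ and the stacks $A_s,A_s'$ after $s\ge0$ steps, we set

$$
(\delta_{4s+1},\dots,\delta_{4s+4})=(2,\ p_s,\ \langle A_s\rangle,\ \langle A_s'\rangle).
$$

A *pattern* is a cyclic rotation $\pi$ of a vector $(2,p,b,b')$ with $p\in\{3,\dots,N\}$ and $b,b'\in\{0,1\}$. It is *halting* if $p=N$. Its *box* is

$$
B_\pi=\{d\in\mathbb R^4:\ d_k=\pi_k\text{ if }\pi_k\ge2,\quad \pi_k\le d_k\le\pi_k+2\varepsilon\text{ if }\pi_k\le1\}.
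$$

For $\ell\ge4$, the window $d^\ell=(\delta_{\ell-3},\dots,\delta_\ell)$ lies in exactly one box $B_\pi$. It satisfies $\delta_{\ell+1}=G_\pi(d^\ell)$ for the following affine map $G_\pi:B_\pi\to[0,N]$.

- If $\pi=(2,p,b,b')$, then $G_\pi=2$.
- If $\pi=(p,b,b',2)$, then $G_\pi$ is the successor of $p$ under the top bits $b,b'$.
- If $\pi=(b,b',2,p)$, then $G_\pi$ applies the first operation of $p$ to the code $d_1$, whose top bit is $b$.
- If $\pi=(b',2,p,b)$, then $G_\pi$ applies the second operation of $p$ to the code $d_1$, whose top bit is $b'$.

Fix an integer $R\ge\max\{10^4,\,2N+1\}$, and let $\rho=1-1/R$ and $K=4R^2N^2$. We define

$$
a_\ell=\rho^{\ell-1}\,\frac{K+\delta_\ell}{K+2}\quad(\ell\ge1),\qquad w_k(d)=\rho^{k-1}\,\frac{K+d_k}{K+2}\quad(k=1,\dots,5),
$$

where $d\in B_\pi$ and $d_5$ stands for $G_\pi(d)$. We write $w(d)=(w_1(d),\dots,w_4(d))$. Then $a_1=1$, and

$$
a_{\ell-4+k}=\rho^{\ell-4}\,w_k(d^\ell)\qquad\text{for }\ell\ge4\text{ and }k=1,\dots,5. \tag{7}
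$$

We have $w_k=\rho^{k-1}(1+\theta_k)$ with $|\theta_k|\le N/K$. Moreover, $R(w_k-w_{k+1})=\rho^{k-1}\big(1+R(\theta_k-\rho\theta_{k+1})\big)$ and $2RN/K\le1/R$. On every box, it follows that

$$
|w_k-1|\le\tfrac1{2000}\quad(k\le5),\qquad|R(w_k-w_{k+1})-1|\le\tfrac1{2000}\quad(k\le4). \tag{8}
$$

In particular, the numbers $a_\ell$ are positive and strictly decreasing.

### 4.2. Construction of the Uncertainty Set

The maximizers of $\Phi_\ell$ depend on the numbers $a_j$ only through their differences. We first show that these differences identify the pattern, and that they do so through linear functions. The latter step uses the familiar paraboloid lifting of a Voronoi diagram (Edelsbrunner and Seidel 1986).

**Lemma 1 (Separation of Patterns).** *One can compute, in time polynomial in $N$ and $\log R$, a rational $\varepsilon\in(0,1/4]$ and rational vectors $\lambda^\pi\in\mathbb R^4$ with $\mathbf e^\top\lambda^\pi=1$ and $\|\lambda^\pi-\mathbf e/4\|_1\le10^{-3}$ such that*

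$$
(\lambda^\pi)^\top w(d)<(\lambda^\tau)^\top w(d)\qquad\text{for all patterns }\tau\ne\pi\text{ and all }d\in B_\pi.
$$

*Proof.* Let $D_k(w)=R(w_k-w_{k+1})$ for $k=1,2,3$, and let $r^\pi\in\mathbb R^2$ be the value of $(D_2/D_1,\,D_3/D_1)$ at $w(\pi)$. These points do not depend on $\varepsilon$. We claim that they are distinct.

At $w(\pi)$ we have $D_k=\rho^{k-1}(K+\alpha_k)/(K+2)$, where $\alpha_k=R\pi_k-(R-1)\pi_{k+1}$ is an integer with $|\alpha_k|\le RN$. Let $\beta_k$ be the corresponding integers for $\tau$. If $r^\pi=r^\tau$, then cross-multiplication gives

$$
K\big((\alpha_k-\beta_k)-(\alpha_{k+1}-\beta_{k+1})\big)=\beta_k\alpha_{k+1}-\alpha_k\beta_{k+1}\qquad(k=1,2).
$$

The right-hand side has absolute value at most $2R^2N^2<K$, so both sides vanish. With $\gamma=\pi-\tau$, this reads
$$R(\gamma_k-\gamma_{k+1})=(R-1)(\gamma_{k+1}-\gamma_{k+2})\qquad(k=1,2).$$
Hence $R$ divides $\gamma_{k+1}-\gamma_{k+2}$, whose absolute value is at most $2N<R$. All components of $\gamma$ are therefore equal. The second largest entry of every pattern is $2$, so $\gamma=0$. This proves the claim.

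Define $\lambda^\pi$ by the identity

$$
(\lambda^\pi)^\top w=\tfrac14\mathbf e^\top w+\frac{10^{-5}}R\Big(\|r^\pi\|_2^2\,D_1(w)-2r_1^\pi D_2(w)-2r_2^\pi D_3(w)\Big).
$$

The coefficients of the bracket sum to zero. By (8), the entries of $r^\pi$ lie in $[0.99,1.01]$, so the absolute values of these coefficients sum to at most $13R$. This gives the two conditions on $\lambda^\pi$. Furthermore,

$$
(\lambda^\tau-\lambda^\pi)^\top w(\pi)=\frac{10^{-5}}R\,D_1(w(\pi))\,\|r^\tau-r^\pi\|_2^2>0\qquad(\tau\ne\pi).
$$

Let $\varepsilon$ be the minimum of $1/4$ and these $\mathcal O(N^2)$ numbers. Replacing $w(\pi)$ by $w(d)$ with $d\in B_\pi$ changes the left-hand side by at most $2\cdot10^{-3}\cdot2\varepsilon<\varepsilon$, so it remains positive. All numbers involved have polynomial encoding length. □

For each pattern $\pi$, we define an affine map $\zeta^\pi:B_\pi\to\mathbb R^6$ by

$$
\zeta_k^\pi(d)=R\big((\lambda^\pi)^\top w(d)-w_k(d)\big)\quad(k=1,\dots,4),\qquad\zeta_5^\pi(d)=-2w_5(d),
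$$

with $\zeta_0^\pi=-3$ if $\pi$ is halting and $\zeta_0^\pi=-1$ otherwise. Let $\sigma$ be the cyclic shift that fixes component $0$ and moves component $k\ge1$ to position $[k+1]$.

The set $\Xi$ is the convex hull of the origin and two kinds of generators. The *regular generators* are the vectors $\sigma^i\zeta^\pi(d)$ for all $i\in\{0,\dots,4\}$, all patterns $\pi$ and all $d\in\operatorname{ext}B_\pi$. The four *initial generators* are

$$
\begin{aligned}
\xi^0&=(-1,\ -2,\ -1.9,\ -1.9,\ -1.9,\ 4),\\
\xi^1&=(-1,\ 4,\ -2a_2,\ -1.9,\ -1.9,\ -1.9),\\
\xi^2&=(-1,\ 2.2-R(a_1-a_2),\ 2.2,\ -2a_3,\ -1.9,\ -1.9),\\
\xi^3&=(-1,\ 1.6-R(a_1-a_3),\ 1.6-R(a_2-a_3),\ 1.6,\ -2a_4,\ -1.9).
\end{aligned}
$$

The initial generators involve only the starting configuration, and the regular ones involve only the rules of the machine. Thus $\Xi$ is obtained without running the machine.

For $k\le4$ we have $\zeta_k^\pi=\sum_j\lambda_j^\pi R(w_j-w_k)$. By (8) and Lemma 1, this differs from $k-2.5$ by at most $3/2000+3/1000$. Together with (8), it follows that the components $1,\dots,5$ of every generator are within $0.01$ of the nominal values in Table 1. In particular, $\Xi$ is admissible.

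| Generator | Components $1,\dots,5$ | $\xi_1$ | $\xi_1+\xi_2$ | $\xi_1+\xi_2+\xi_3$ | Largest sum of four |
|---|---|---|---|---|---|
| $\xi^0$ | $(-2,-1.9,-1.9,-1.9,4)$ | $-2$ | $-3.9$ | $-5.8$ | $-1.7$ |
| $\xi^1$ | $(4,-2,-1.9,-1.9,-1.9)$ | $\mathbf 4$ | $2$ | $0.1$ | $-1.7$ |
| $\xi^2$ | $(1.2,2.2,-2,-1.9,-1.9)$ | $1.2$ | $\mathbf{3.4}$ | $1.4$ | $-0.4$ |
| $\xi^3$ | $(-0.4,0.6,1.6,-2,-1.9)$ | $-0.4$ | $0.2$ | $\mathbf{1.8}$ | $-0.1$ |
| regular | a shift of $(-1.5,-0.5,0.5,1.5,-2)$ | $\le1.5$ | $\le2$ | $\le1.5$ | $0$ |

**Table 1** Nominal values of the generators. For a regular generator, every sum of four components that includes the entry $-2$ is at most $-0.5$.

For $\ell\ge4$, we set $\xi^\ell=\rho^{\ell-4}\sigma^{\ell-4}\zeta^\pi(d^\ell)$, where $\pi$ is the pattern of $d^\ell$. This vector lies in $\Xi$ because $\zeta^\pi$ is affine and $0\in\Xi$. Let $L=4s+2$ if the machine halts after $s$ steps, and let $L=\infty$ if it never halts. If $L$ is finite, then $d^L$ is the first window with a halting pattern.

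**Lemma 2 (Script of a Machine).** *The numbers $a_\ell$ and the vectors $\xi^\ell$ form a script of length $L$ for $(\Xi,R)$.*

*Proof.* By Table 1 and (7), the only smallest entry among the components $1,\dots,5$ of $\xi^\ell$ is $\xi^\ell_{[\ell+1]}=-2a_{\ell+1}$. Component $0$ is larger if $\ell<L$. If $\ell=L$, it equals $-3\rho^{L-4}$, which by (7) and (8) is below both $-2a_{L+1}$ and $-2a_L$. This proves (S2) and (S3). We verify (S1) in three cases.

*Case $\ell=0$.* Let $y\in\Delta$ with $y_5\ge0.9$. Then $y^\top\xi^0\ge3.4$, while the origin and all other generators give at most $0.9\cdot1.51+0.4<2$.

*Case $1\le\ell\le3$.* The function $\Phi_\ell$ is at most the average of its $\ell$ terms. By Table 1, $\xi^\ell$ is the only maximizer of this average over $\Xi$. At $\xi^\ell$ all terms are equal, so $\xi^\ell$ is also the only maximizer of $\Phi_\ell$.

*Case $\ell\ge4$.* Let $\pi$ be the pattern of $d^\ell$, write $\lambda=\lambda^\pi$, and set $V=\rho^{\ell-4}R\,\lambda^\top w(d^\ell)$. We first show that $\Phi_\ell(\xi^\ell)=V$. By (7), the terms $j=\ell-3,\dots,\ell$ all equal $V$ at $\xi^\ell$. If $\ell\ge5$, the term $j=\ell-4$ exceeds the term $j=\ell-3$ by

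$$
R(a_{\ell-4}-a_{\ell-3})+\rho^{\ell-4}\big(\zeta_5^\pi(d^\ell)-\zeta_1^\pi(d^\ell)\big)\ \ge\ 0.99\rho^{\ell-5}-0.52\rho^{\ell-4}\ >\ 0.
$$

Every term with $j\le\ell-5$ exceeds the term $j+5$. Hence $\Phi_\ell(\xi^\ell)=V$.

Averaging the last four terms with the positive weights $\lambda_k$ gives

$$
\Phi_\ell(\xi)\le V+\Lambda(\xi),\qquad\text{where}\quad\Lambda(\xi)=\sum_{k=1}^4\lambda_k\,\xi_{[\ell-4+k]}. \tag{9}
$$

We evaluate $\Lambda$ at the generators. Consider an initial generator, or a regular one with $i\not\equiv\ell-4\pmod5$. By Table 1, the four components in (9) have a nominal sum of at most $-0.1$. Therefore
$$\Lambda\le\tfrac14(-0.1+0.04)+4\cdot10^{-3}<0.$$
Every remaining generator has the form $\sigma^{\ell-4}\zeta^\tau(d)$ with $d\in B_\tau$, and there $\Lambda=R(\lambda^\tau-\lambda^\pi)^\top w(d)$. This is zero for $\tau=\pi$ and negative otherwise, by Lemma 1.

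Thus $\Lambda\le0$ on $\Xi$, and $\xi^\ell$ maximizes $\Phi_\ell$. Any maximizer $\xi$ satisfies $\Lambda(\xi)=0$, so $\xi=\alpha\,\sigma^{\ell-4}\zeta^\pi(d)$ for some $\alpha\in[0,1]$ and $d\in B_\pi$. Equality in (9) also forces each of the last four terms to equal $V$. It follows that

$$
\alpha\,w_k(d)-\rho^{\ell-4}\,w_k(d^\ell)\quad\text{has the same value for }k=1,\dots,4. \tag{10}
$$

The vectors $d$ and $d^\ell$ agree in the two positions where $\pi_k\ge2$. By (8), the values of $w_k$ in these two positions differ. Comparing them in (10) yields $\alpha=\rho^{\ell-4}$, and the common value in (10) is then zero. Hence $d=d^\ell$ and $\xi=\xi^\ell$. □

### 4.3. Undecidability of Termination

We can now state our main result.

**Theorem 2 (Simulation).** *Given a two-stack machine with its initial stacks and an integer $R\ge\max\{10^4,2N+1\}$ in binary, one can construct in polynomial time a rational instance of (1) with the following properties.*

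*(i) It satisfies (A1)–(A3) and has three stages, at most seven variables per stage and a fixed number of deterministic constraints. Six second-stage cost coefficients are uncertain. The optimal value is zero, and a static policy attains it.*

*(ii) If the machine halts after $s$ steps, then every run of RDDP terminates after at least $4s+4$ and at most $4s+69$ iterations.*

*(iii) If the machine does not halt, then no run terminates. For every $\ell\ge1$, the candidate of iteration $\ell+2$ has the worst-case cost $a_\ell\ge0.99\,(1-1/R)^{\ell-1}$, and the lower bound is $-a_\ell$.*

*Proof.* Take $\mathcal I(\Xi,R)$ with the set $\Xi$ of Section 4.2. It has $\mathcal O(N)$ generators of polynomial encoding length. Since $\Xi\subset\mathbb R^6$, an inequality description can also be computed in polynomial time. Statement (i) was shown in Section 3.1. Statements (ii) and (iii) follow from Lemma 2 and Proposition 1 with $n=5$. □

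**Corollary 1 (Undecidability).** *Under any tie-breaking rule, it is undecidable whether RDDP terminates on a given instance with the properties in Theorem 2(i). No computable function of the instance bounds the number of iterations of the terminating runs.*

*Proof.* Theorem 2 reduces the halting problem to the first question. If $J$ were a computable bound, then by (ii) a machine that halts would do so within $J$ steps. This would again decide the halting problem. □

The parameter $R$ controls how slowly the error decays. We can therefore keep the error large for exponentially many simulated steps, which yields a statement about approximate solutions.

**Corollary 2 (Constant Accuracy).** *Given an instance with the properties in Theorem 2(i) and an integer $J$ in binary, it is EXPTIME-hard to distinguish between the following cases.*

*(a) Every run of RDDP terminates within $J$ iterations.*

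*(b) In each of the first $J$ iterations of every run, the lower bound and the worst-case cost of the candidate are both at least $1/2$ away from the optimal value.*

*Proof.* For any language in EXPTIME there is a two-stack machine that halts on the members within $s=2^{p}$ steps, where $p$ is polynomial in the input length, and that never halts on other inputs. Apply Theorem 2 with $J=4s+69$ and $R=\max\{10^4,2N+1,4J\}$. Members lead to (a). For other inputs we have $a_\ell\ge0.99(1-J/R)>1/2$ for all $\ell\le J$. Together with Proposition 1(i), this gives (b). □

## 5. Comparison with Cuts Chosen by the Lower Bound

In the runs above, the cut is computed at a realization that is worst for the upper bound but not for the lower bound. Consider instead the *modified scheme* whose Step 4 computes the cut at a maximizer of $\underline Q_t(x_{t-1};\cdot)$ over $\Xi_t$. Everything else is unchanged.

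This cut rule is not new. It appears in the SDDP variant that GTW discuss in their §4.2, and in the distributionally robust methods of Philpott et al. (2018) and Zhang and Sun (2020). We show that it suffices for exact termination under the following analogues of the solver conditions in GTW.

**(C1)** The $\Xi_t^{\rm c}$-component of $\xi_t^{\rm fw}$ is an extreme point. Such a maximizer exists by (2).

**(C2)** The decisions in Steps 2 and 3 come from basic solutions of the epigraph linear programs.

**Theorem 3 (Finite Termination).** *Under (A1)–(A3), (C1) and (C2), the modified scheme terminates with an optimal solution. Its number of iterations is bounded by a function of $T$, the numbers of variables and constraints, and the numbers of extreme points of the sets $\Xi_t$.*

*Proof.* We call a quantity *bounded* if such a function bounds it. The proof follows the outline of GTW (§3.3), with a count of faces in place of their count of dual bases. The bounds on $\mathcal Q_t$ remain valid because a cut is valid for every choice of $\xi$. It is therefore enough to bound the number of iterations.

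*Lower bounds.* We show by backward induction that $\underline{\mathcal Q}_t$ accepts a bounded number of cuts. The function $\underline{\mathcal Q}_{T+1}$ never changes. Consider a stretch of iterations during which $\underline{\mathcal Q}_{t+1}$ does not change, and let $F=\max_{\xi\in\Xi_t}\underline Q_t(\cdot\,;\xi)$. By the induction hypothesis, (2) and Fourier–Motzkin elimination, the epigraph of $F$ has a bounded number of faces. Since $\underline{\mathcal Q}_{t+1}$ never decreases, all stage-$t$ cuts computed up to the end of the stretch minorize $F$.

Suppose that an iteration of the stretch accepts a cut at the state $x$. Then $F(x)>-M$, and after the backward pass some accepted cut equals $F$ at $x$. This cut is tight on the smallest face of the epigraph that contains $(x,F(x))$. No later iteration of the stretch accepts a cut at a state belonging to this face. Each face thus accounts for at most one such iteration, and each iteration adds at most two cuts to $\underline{\mathcal Q}_t$. The stretches are separated by a bounded number of iterations, which completes the induction.

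*Upper bounds.* The feasible region of the epigraph program in stage $t$ depends only on $x_{t-1}$, $\xi_t^{\rm c}$ and $\underline{\mathcal Q}_{t+1}$. By (C1), (C2) and forward induction, the number of visited states is bounded. At each visited state, $\overline{\mathcal Q}_t$ is lowered by at most one update per version of $\overline{\mathcal Q}_{t+1}$. By backward induction, the upper bounds change a bounded number of times.

*Progress.* Suppose that an iteration changes no bound, and let $g_t=\overline{\mathcal Q}_t(x_{t-1})-\underline{\mathcal Q}_t(x_{t-1})$. For $2\le t<T$, we have

$$
\begin{aligned}
\overline{\mathcal Q}_t(x_{t-1})&\le\overline Q_t(x_{t-1})\le q_t(\xi_t^{\rm fw})^\top x_t+\overline{\mathcal Q}_{t+1}(x_t),\\
\underline{\mathcal Q}_t(x_{t-1})&\ge\max_{\xi\in\Xi_t}\underline Q_t(x_{t-1};\xi)\ge q_t(\xi_t^{\rm fw})^\top x_t+\underline{\mathcal Q}_{t+1}(x_t).
\end{aligned}
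$$

Hence $g_t\le g_{t+1}$. For $t=T$, the first inequality in each line still holds and the two middle terms coincide, so $g_T\le0$. Thus $g_2=0$, and the scheme would have terminated in Step 2. Every iteration therefore changes some bound. □

**Remark 2 (Two Stages).** For $T=2$, both bounds on $\mathcal Q_3$ vanish, and the two cut rules coincide. Theorem 3 then applies to RDDP itself. Theorems 1 and 2 thus use the smallest possible number of stages under (A1)–(A3).

**Remark 3 (The Instances of Section 3).** On any instance $\mathcal I(\Xi,R)$, the modified scheme has the same first three candidates as in Proposition 1. By (3) and (4), it obtains the cuts $f_2$ and $f_3$ in iterations 2 and 3. The last paragraph of that proof then gives termination within $3+2^{n+1}$ iterations. The modified scheme thus solves every instance of Theorem 2 in at most 67 iterations.

## 6. Conclusions

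Piecewise affine cost to-go functions do not ensure that RDDP terminates. Once the costs are uncertain, three stages and seven variables per stage allow the scheme to simulate any computation. No decidable condition on the data can therefore characterize the instances to which the termination theorem of GTW extends. Under separate polyhedral uncertainty, the cause is the choice of cuts by the upper bound, and the remedy costs one more max-min problem per backward step.

Our results have two limitations. First, they concern exact arithmetic, and we do not claim that the scripted runs survive rounding or perturbations of the data. Whether RDDP terminates for generic data remains open. Second, the Lipschitz constants in Theorem 1 and Corollary 2 grow with $R$, so these results are compatible with iteration bounds that are polynomial in the Lipschitz constants and the inverse accuracy. On each of our non-terminating instances, the lower bound converges geometrically. We do not know whether a single instance with polyhedral cost uncertainty can force a sublinear rate.
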